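\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\va}{\mathbf{a}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\hw}{\widehat{\mathbf{w}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\flb}{f_{\mathrm{lb}}}

\title{A Short Proof of the Oracle Complexity of the Inexact DCA\\ under Difference-of-Convex Constraints}
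\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fairness requirements on intervals of score percentiles lead to non-smooth problems with difference-of-convex (DC) constraints. He, Huang, Yao and Lin showed that an inexact DC algorithm reaches a nearly $\epsilon$-KKT point of such a problem with $\tilde O(\epsilon^{-4})$ subgradients. Their proof, like related ones, goes through a uniform bound on the Lagrange multipliers of the subproblems. We give a shorter proof that needs no such bound. One inequality for the subproblem error yields feasibility and descent together, and weak duality yields complementary slackness at the last iterate. The proof covers their assumptions, their tolerance and their number of outer iterations. It also shows that the Slater margin can be removed from the parameters and from the complexity. Finally, an example shows that the constant in their inner iteration count must be read as a bound on the subgradients of the subproblem.
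\end{abstract}

\section{Introduction}

A predictive model is sometimes required to treat groups equally only on a range of percentiles, such as the range around an admission threshold. \citet{he2026} write the resulting training problems with non-smooth \emph{difference-of-convex} (DC) constraints. They solve them by the \emph{inexact DC algorithm} (IDCA), which replaces each concave term by a tangent and solves the convex subproblem approximately. Their main result, Theorem~6.5, applies to general DC-constrained problems. It states that IDCA finds a nearly $\epsilon$-Karush--Kuhn--Tucker (KKT) point with $\tilde O(\epsilon^{-4})$ subgradients.

Their proof has five parts. The first is a rate for the inner solver. The second shows that an iterate is nearly KKT if the exact step from it is short relative to the multipliers of the subproblem. The third bounds those multipliers uniformly through a Slater margin $\nu$. The fourth and fifth use the Lagrangian and this bound to prove feasibility and descent.

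We show that the third part is unnecessary and that the last two are the same inequality. Two observations are responsible.
\begin{itemize}
\item The error of a point in the subproblem, meaning the larger of its optimality gap and its constraint value, is a strongly convex function minimized at the exact solution. After a long step, this gives feasibility and descent in one display, with no multipliers.
\item By weak duality, the total violation of complementary slackness at a feasible iterate is at most its optimality gap in the subproblem. After a short step this gap is small, however large the multipliers are.
\end{itemize}
Multipliers therefore appear at one iterate only, and only their existence is used. The complete proof is in Section~\ref{sec:proofs}. It relies on textbook convex analysis and on no lemma of \citet{he2026}. As a by-product, the complexity becomes independent of $\nu$, whereas the original parameters give a bound that grows like $\nu^{-2}$ as $\nu\to0$.

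\section{Related Works}

The DC algorithm is described by \citet{pham1997}. \citet{gratton2026} give a simple proof of its iteration complexity for smooth unconstrained problems with exact subproblem solutions. In that setting neither feasibility nor complementary slackness arises.

For weakly convex constraints, \citet{ma2020}, \citet{boob2023} and \citet{jia2025} obtain $O(\epsilon^{-4})$ complexities for inexact proximal methods. For DC constraints, the closest works are \citet{he2026} and \citet{liu2026}. The latter treats composite problems with a switching proximal gradient solver and a variant of the stationarity notion used here. All five KKT analyses rest on bounded multipliers, and we know of no proof of the theorem of \citet{he2026} that avoids such a bound. \citet{jia2025} do avoid it for the weaker Fritz John conditions.

Several of our ingredients are known. The division into short and long steps, and the fact that a long step absorbs the infeasibility left by the inner solver, come from \citet{jia2025} and \citet{he2026}. The error function is an \emph{improvement function}, a standard device in bundle methods for convex \citep{sagastizabal2005} and DC \citep{vanackooij2021} constraints. The link between duality gaps and complementary slackness is classical \citep[Section~5.5]{boyd2004}. The inner solver goes back to \citet{polyak1967}, and its analysis below condenses that of \citet{he2026}, who follow \citet[Theorem~3.2.3]{nesterov2018}. Our contribution is to combine these tools so that the multiplier estimate and the separate descent argument disappear.

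\section{Preliminary and Notations}
\label{sec:prelim}

Let $\cW\subset\mathbb{R}^n$ be closed and convex, with normal cone $\cN_\cW(\cdot)$ and Euclidean projection $\mathrm{Proj}_\cW$. Write $[m]=\{1,\dots,m\}$. We study
\begin{equation}\label{eq:DC}
\min_{\vw\in\cW} f_0(\vw)\quad\text{s.t.}\quad f_i(\vw)\le0,~i\in[m],
\end{equation}
where $f_i=f_i^+-f_i^-$ and the $f_i^\pm:\mathbb{R}^n\to\mathbb{R}$ are convex for $i=0,\dots,m$. A point is \emph{feasible} if it lies in $\cW$ and satisfies these constraints.

We use two standard facts. First, if $\phi$ is $\mu$-strongly convex, then
\begin{equation}\label{eq:sc}
\phi(\vv)\ge\phi(\vu)+\langle\vs,\vv-\vu\rangle+\tfrac{\mu}{2}\|\vv-\vu\|^2\qquad\text{for all }\vs\in\partial\phi(\vu).
\end{equation}
If $\vu$ minimizes $\phi$ over $\cW$, then $\phi(\vv)\ge\phi(\vu)+\frac{\mu}{2}\|\vv-\vu\|^2$ for all $\vv\in\cW$.

Second, we use the convex KKT theorem \citep[Theorems~23.8, 28.2 and~28.3]{rockafellar1970}. Let $g_0,\dots,g_m:\mathbb{R}^n\to\mathbb{R}$ be convex, and let $\hw$ minimize $g_0$ over $\{\vv\in\cW: g_i(\vv)\le0,~i\in[m]\}$. If some point of $\cW$ makes $g_1,\dots,g_m$ all negative, then there are $\lambda_1,\dots,\lambda_m\ge0$ with
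\begin{align}
&\mathbf{0}\in\partial g_0(\hw)+\textstyle\sum_{i=1}^m\lambda_i\partial g_i(\hw)+\cN_\cW(\hw),\label{eq:kkt1}\\
&g_0(\hw)\le g_0(\vv)+\textstyle\sum_{i=1}^m\lambda_ig_i(\vv)\quad\text{for all }\vv\in\cW.\label{eq:kkt2}
\end{align}

\section{Inexact DCA}

The solution concept, the algorithms and the assumptions in this section are those of \citet{he2026}.

\begin{definition}\label{def:kkt}
A point $\vw\in\cW$ is a \emph{nearly $\epsilon$-KKT point} of \eqref{eq:DC} if the following holds. There are $\vu\in\cW$ with $\|\vu-\vw\|\le\epsilon$, a vector $\vn\in\cN_\cW(\vu)$, subgradients $\vf_i^+\in\partial f_i^+(\vu)$ and $\vf_i^-\in\partial f_i^-(\vw)$ for $i=0,\dots,m$, and $\lambda_1,\dots,\lambda_m\ge0$ such that
\begin{gather}
\left\|\vf_0^+-\vf_0^-+\textstyle\sum_{i=1}^m\lambda_i(\vf_i^+-\vf_i^-)+\vn\right\|\le\epsilon,\label{eq:stat}\\
f_i(\vw)\le\epsilon\quad\text{and}\quad|\lambda_if_i(\vw)|\le\epsilon,\quad i\in[m].\label{eq:comp}
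\end{gather}
\end{definition}

At a feasible point $\vw$, IDCA picks any $\vf_i^-\in\partial f_i^-(\vw)$ and forms
\[
g_i(\vv):=f_i^+(\vv)-f_i^-(\vw)-\langle\vf_i^-,\vv-\vw\rangle,\quad i=0,\dots,m,\qquad g:=\max_{i\in[m]}g_i.
\]
The \emph{subproblem at $\vw$} is
\begin{equation}\label{eq:sub}
\min_{\vv\in\cW}g_0(\vv)\quad\text{s.t.}\quad g(\vv)\le0.
\end{equation}
Algorithm~\ref{alg:idca} solves it approximately by the switching subgradient (SSG) method, Algorithm~\ref{alg:ssg}. The \emph{oracle complexity} counts the subgradients evaluated until a nearly $\epsilon$-KKT point is produced.

\begin{algorithm}[ht]
\caption{IDCA}\label{alg:idca}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a feasible $\vw^{(0)}$, a tolerance $\eta>0$, positive integers $K$ and $T_0,\dots,T_{K-1}$.
\FOR{$k=0,\dots,K-1$}
\STATE Form the subproblem at $\vw^{(k)}$ and set $\vw^{(k+1)}=\mathrm{SSG}(\vw^{(k)},\eta,T_k)$.
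\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\mathrm{SSG}(\vv^{(0)},\eta,T)$ for \eqref{eq:sub}}\label{alg:ssg}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,T-1$}
\STATE Set $(\phi_t,\gamma_t)=(g_0,\eta)$ if $g(\vv^{(t)})\le\eta$, and $(\phi_t,\gamma_t)=(g,g(\vv^{(t)}))$ otherwise.
\STATE Pick $\vs_t\in\partial\phi_t(\vv^{(t)})$ and set $h_t=\gamma_t/\|\vs_t\|^2$ (or $h_t=0$ if $\vs_t=\mathbf{0}$).
\STATE Set $\vv^{(t+1)}=\mathrm{Proj}_\cW(\vv^{(t)}-h_t\vs_t)$.
\ENDFOR
\STATE \textbf{Output:} a minimizer of $g_0$ among the $\vv^{(t)}$ with $t<T$ and $g(\vv^{(t)})\le\eta$.
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass}
There are constants $\mu,\nu,M>0$ with the following properties.
\begin{enumerate}
\item[A.] Every $f_i^\pm$ is $\mu$-strongly convex on $\mathbb{R}^n$.
\item[B.] Every subproblem at a feasible point admits $\vv\in\cW$ with $g(\vv)\le-\nu$.
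\item[C.] $\flb:=\inf_{\vw\in\cW}f_0(\vw)$ is finite.
\item[D.] Every $f_i^\pm$ is $M$-Lipschitz on $\cW$.
\item[E.] A feasible point $\vw^{(0)}$ is known.
\end{enumerate}
\end{assumption}

Let $L>0$ be an upper bound on the norms of the subgradients $\vs_t$ used by SSG. A bound independent of $k$ and $\eta$ always exists. Indeed, A, D and \eqref{eq:sc} force $\cW$ to be bounded, and a real-valued convex function has bounded subgradients on bounded sets \citep[Theorem~24.7]{rockafellar1970}. If $M$ bounds the subgradients of the $f_i^\pm$ on $\cW$, then $L=2M$ is valid.

For feasible $\vw$, problem \eqref{eq:sub} is strongly convex and $\vw$ satisfies its constraint. It therefore has a unique solution $\hw$. We write
\begin{equation}\label{eq:H}
D:=\|\vw-\hw\|,\qquad g^*:=g_0(\hw),\qquad H(\vv):=\max\{g_0(\vv)-g^*,\,g(\vv)\}.
\end{equation}
Thus $D$ is the length of the exact step and $H(\vv)$ is the error of $\vv$ in the subproblem. The next result is proved in Section~\ref{sec:ssg}.

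\begin{proposition}\label{prop:ssg}
Let $\vw$ be feasible and let $T$ be a positive integer with
\begin{equation}\label{eq:T}
T\ge\frac{L^2}{\mu\eta}\ln\left(1+\frac{\mu D^2}{\eta}\right).
\end{equation}
Then $\vw^+=\mathrm{SSG}(\vw,\eta,T)$ satisfies $H(\vw^+)\le\eta$.
\end{proposition}

The main theorem is proved in Section~\ref{sec:main}.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds, and let $0<\delta\le\epsilon/\max\{1,2M\}$. Run Algorithm~\ref{alg:idca} with
\[
\eta=\frac{\mu\delta^2}{8},\qquad K=\max\left\{1,\left\lceil\frac{2(f_0(\vw^{(0)})-\flb)}{\mu\delta^2}\right\rceil\right\},
\]
and with each $T_k$ satisfying \eqref{eq:T} for $\vw=\vw^{(k)}$. Then, for some $k<K$, the iterates $\vw^{(0)},\dots,\vw^{(k)}$ are feasible and $\vw^{(k)}$ is a nearly $\epsilon$-KKT point of \eqref{eq:DC}.

Moreover, \eqref{eq:T} is always satisfied by
\[
\bar T:=\left\lceil\frac{8L^2}{\mu^2\delta^2}\ln\left(1+\frac{128M^2}{\mu^2\delta^2}\right)\right\rceil .
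\]
If every $T_k\le\bar T$, in particular if $T_k$ is the least admissible value, the oracle complexity is at most $K(\bar T+m+1)=\tilde O(\delta^{-4})$. This is $\tilde O(\epsilon^{-4})$ when $\delta$ is a fixed multiple of $\epsilon$.
\end{theorem}

\begin{remark}[The theorem of He et al.]\label{rem:source}
Theorem~6.5 of \citet{he2026} is the case
\begin{equation}\label{eq:their}
\delta^2=\min\left\{1,\frac{1}{4M^2},\frac{\mu\nu}{8M^4}\right\}\epsilon^2 .
\end{equation}
This choice gives exactly their tolerance $\epsilon_k=\eta$ and their $K$, with iteration counts rounded up to positive integers. Their $T_k$ is the right side of \eqref{eq:T} with $L=M$, because their proof uses $\|\vs_t\|\le M$. Whenever that bound holds, Theorem~\ref{thm:main} gives their statement with all its constants.

The bound $\|\vs_t\|\le M$ does not follow from Assumption~\ref{ass}D, since a subgradient of $g_i$ is a difference of two subgradients. Section~\ref{sec:example} shows that their statement can fail without it, so the constant in $T_k$ has to be corrected. With $L=2M$, the correction multiplies $T_k$ by four.
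\end{remark}

\begin{remark}[The Slater margin]
For $\delta=\epsilon/\max\{1,2M\}$, neither the parameters nor the complexity involve $\nu$. The proof uses Assumption~\ref{ass}B only for strict feasibility of the last subproblem.
\end{remark}

\section{Conclusion}

The $\tilde O(\epsilon^{-4})$ complexity of IDCA follows from the quadratic growth of the subproblem error and one application of weak duality. The argument exploits the form of Definition~\ref{def:kkt}, which takes the subgradients of $f_i^+$ and $f_i^-$ at two nearby points. It makes no claim about stationarity notions that take all subgradients at one point, where the size of the multipliers can enter the residual.

\appendix

\section{Proofs for Complexity Analysis}
\label{sec:proofs}

Throughout, Assumption~\ref{ass} holds, $\vw$ is feasible, and $\hw$, $D$, $g^*$ and $H$ refer to the subproblem at $\vw$, as in \eqref{eq:H}.

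\subsection{Proof of Proposition~\ref{prop:ssg}}
\label{sec:ssg}

\begin{proof}
By the output rule, it suffices to find $t<T$ with $H(\vv^{(t)})\le\eta$. Suppose there is none, and put $d_t=\|\vv^{(t)}-\hw\|$. Both kinds of step then have $\phi_t(\vv^{(t)})-\phi_t(\hw)\ge\gamma_t\ge\eta$, so \eqref{eq:sc} gives
\[
\langle\vs_t,\vv^{(t)}-\hw\rangle\ge\gamma_t+\tfrac{\mu}{2}d_t^2 .
\]
In particular $\vs_t\ne\mathbf{0}$ and $h_t\ge\eta/L^2$. Since the projection is non-expansive,
\[
d_{t+1}^2\le d_t^2-2h_t\left(\gamma_t+\tfrac{\mu}{2}d_t^2\right)+h_t\gamma_t\le(1-\mu h_t)d_t^2-h_t\eta .
\]
Hence $b_t:=1+\mu d_t^2/\eta$ satisfies $b_{t+1}\le(1-\mu h_t)b_t<e^{-\mu\eta/L^2}b_t$. With \eqref{eq:T} and $d_0=D$ this gives $b_T<1$, which is impossible.
\end{proof}

\subsection{Short steps and long steps}

Let $\delta$ and $\eta$ be as in Theorem~\ref{thm:main}. Applying \eqref{eq:sc} to $f_i^-$ gives
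\begin{equation}\label{eq:major}
f_i(\vv)\le g_i(\vv)-\tfrac{\mu}{2}\|\vv-\vw\|^2,\qquad f_i(\vw)=g_i(\vw),\qquad i=0,\dots,m.
\end{equation}
The function $H$ is $\mu$-strongly convex, being a maximum of such functions. It vanishes at $\hw$. It is non-negative on $\cW$, because $g(\vv)\le0$ implies $g_0(\vv)\ge g^*$. Therefore
\begin{equation}\label{eq:growth}
H(\vv)\ge\tfrac{\mu}{2}\|\vv-\hw\|^2\qquad\text{for all }\vv\in\cW.
\end{equation}
Since $g(\vw)\le0$, we have $H(\vw)=f_0(\vw)-g^*$. Also $g^*\ge f_0(\hw)$ by \eqref{eq:major}, and $f_0$ is $2M$-Lipschitz on $\cW$. So
\begin{equation}\label{eq:gap}
\tfrac{\mu}{2}D^2\le f_0(\vw)-g^*\le2MD .
\end{equation}

\begin{lemma}\label{lem:short}
If $D\le\delta$, then $\vw$ is a nearly $\epsilon$-KKT point.
\end{lemma}

\begin{proof}
Take $\vu=\hw$, which is within $\delta\le\epsilon$ of $\vw$. By Assumption~\ref{ass}B there are multipliers satisfying \eqref{eq:kkt1} and \eqref{eq:kkt2}. Since $\partial g_i(\hw)=\partial f_i^+(\hw)-\vf_i^-$, inclusion \eqref{eq:kkt1} is \eqref{eq:stat} with zero residual. Since $g_i(\vw)=f_i(\vw)\le0$ for $i\in[m]$, inequality \eqref{eq:kkt2} at $\vv=\vw$ and \eqref{eq:gap} give
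\[
\sum_{i=1}^m|\lambda_if_i(\vw)|\le f_0(\vw)-g^*\le2M\delta\le\epsilon .
\]
Thus \eqref{eq:comp} holds as well.
\end{proof}

\begin{lemma}\label{lem:long}
If $D>\delta$, then every $\vv\in\cW$ with $H(\vv)\le\eta$ is feasible and satisfies $f_0(\vv)<f_0(\vw)-\mu\delta^2/2$.
\end{lemma}

\begin{proof}
We use \eqref{eq:major}, then \eqref{eq:growth}, then $\|\vv-\vw\|^2+\|\vv-\hw\|^2\ge D^2/2$:
\begin{align*}
\max\{f_0(\vv)-g^*,f_1(\vv),\dots,f_m(\vv)\}
&\le H(\vv)-\tfrac{\mu}{2}\|\vv-\vw\|^2\\
&\le2H(\vv)-\tfrac{\mu}{2}\left(\|\vv-\vw\|^2+\|\vv-\hw\|^2\right)\\
&\le2\eta-\tfrac{\mu}{4}D^2=\tfrac{\mu}{4}(\delta^2-D^2)<0 .
\end{align*}
So $\vv$ is feasible and $f_0(\vv)<g^*$. By \eqref{eq:gap}, $g^*<f_0(\vw)-\mu\delta^2/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:main}

\begin{proof}
The point $\vw^{(0)}$ is feasible. Whenever $\vw^{(k)}$ is feasible, Proposition~\ref{prop:ssg} and Lemmas~\ref{lem:short} and~\ref{lem:long} leave two possibilities. Either $\vw^{(k)}$ is a nearly $\epsilon$-KKT point, or $\vw^{(k+1)}$ is feasible and $f_0(\vw^{(k+1)})<f_0(\vw^{(k)})-\mu\delta^2/2$. The second cannot hold for all $k<K$, since then
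\[
f_0(\vw^{(K)})<f_0(\vw^{(0)})-K\mu\delta^2/2\le\flb .
\]
Finally, \eqref{eq:gap} gives $D\le4M/\mu$, so $\bar T$ satisfies \eqref{eq:T}. Iteration $k$ evaluates $m+1$ subgradients to form the subproblem and $T_k$ more in SSG.
\end{proof}

The proof also tells the algorithm when to stop: return $\vw^{(k)}$ the first time the second possibility fails. Related stopping tests are used by \citet{jia2025} and \citet{liu2026}.

\section{The Constant in the Inner Iteration Count}
\label{sec:example}

This section supports Remark~\ref{rem:source} and is not used in the proof. We give an instance on which the parameters \eqref{eq:their}, with $M$ in place of $L$ in \eqref{eq:T}, produce no nearly $\epsilon$-KKT iterate.

Take $\epsilon=10^{-8}$, $\mu=1000$, $\cW=[0,100\epsilon]^2$, $\vw^{(0)}=\mathbf{0}$, $m=1$ and $\va=(-1010\epsilon,\,0.99)$. Define
\[
f_0^\pm(\vv)=\tfrac{\mu}{2}\|\vv\|^2\pm\tfrac12\langle\va,\vv\rangle,\qquad
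f_1^+(\vv)=\tfrac{\mu}{2}\|\vv\|^2-1,\qquad f_1^-(\vv)=\tfrac{\mu}{2}\|\vv\|^2 .
\]
All four gradients have norm below $1/2$ on $\cW$, and $f_1\equiv-1$. So Assumption~\ref{ass} holds with $M=1/2$ and $\nu=1$. Then \eqref{eq:their} gives $\delta=\epsilon$, $\mu\eta=1.25\times10^{-11}$ and $K=202$.

Suppose $\vw^{(k)}=(x_k,0)$ with $x_k\le91\epsilon$. Then $g_0(\vv)=\langle\va,\vv\rangle+\frac{\mu}{2}\|\vv-\vw^{(k)}\|^2$, and $g<0$ on $\cW$. Hence $\hw=(\hat x,0)$ with $\hat x=x_k+1.01\epsilon$, and
\[
T_k=\left\lceil\frac{\ln9.1608}{4\mu\eta}\right\rceil<\frac{0.554}{\mu\eta}.
\]
Every SSG step is an objective step, and $\nabla g_0(x,0)=(\mu(x-\hat x),\,0.99)$. The projection keeps the second coordinate at zero. The distance $\hat x-x$ is multiplied by $1-\mu h_t$, where $0<\mu h_t\le q:=\mu\eta/0.99^2$. Since $qT_k<0.566$, we have $(1-q)^{T_k}>e^{-0.57}>0.56$. Therefore $\vw^{(k+1)}=(x_{k+1},0)$ with
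\[
x_{k+1}-x_k\le0.44\cdot1.01\epsilon<0.45\epsilon .
\]
By induction, $x_k\le0.45k\epsilon<91\epsilon$ for all $k\le202$.

Now suppose that some $\vw^{(k)}$ with $k\le202$ satisfied Definition~\ref{def:kkt}. The first coordinate of $\vu$ would be below $100\epsilon$, so the first coordinate of $\vn$ would be non-positive. Also, \eqref{eq:comp} would give $\lambda_1\le\epsilon$. The vector in \eqref{eq:stat} is $\va+\mu(1+\lambda_1)(\vu-\vw^{(k)})+\vn$, and its first coordinate would be at most
\[
-1010\epsilon+1000(1+\epsilon)\epsilon<-9\epsilon .
\]
This contradicts \eqref{eq:stat}.

\end{document}
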